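# How small can the bias be when the variance is bounded?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta(f)$ be a functional of a density $f$ in a class $\mathcal F$, such as the value of $f$ or of a derivative at a point. We study the least maximal bias of an estimator whose variance is at most $v/n$ throughout $\mathcal F$. The Cramér–Rao inequality gives a lower bound in terms of the Fisher–Rao distance inside $\mathcal F$. We prove that this bound is the exact limit as $n\to\infty$ for bounded linear functionals on arbitrary convex classes, and for continuous functionals on arbitrary Hellinger compact classes. In the convex case it is attained for every $n$, up to factors $1+\varepsilon$ and an additional bias $C(\varepsilon)\sqrt{v/n}$, where $C(\varepsilon)$ is the same for all classes and functionals. Kernel estimators need not attain it. For the value at a point of a density on the line whose $q$th derivative lies in the unit ball of $L_2$, the least maximal bias is, as $n,v\to\infty$, an explicit fraction of that of the best kernel: about 0.687 for $q=1$ and 0.589 for $q=2$. We also find the sharp bound on such gains over all convex classes and bounded linear functionals.

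**Keywords:** density estimation, bias–variance trade-off, Fisher–Rao distance, Cramér–Rao inequality, optimal kernel

## 1. Introduction

Many modifications of the kernel density estimator aim to lower its bias without raising its variance. Mynbaev, Nadarajah, Withers and Aipenova [n.d.] multiply a kernel by a polynomial and make the coefficient of $h^q$ in the bias arbitrarily small while the variance constant stays bounded. They call this a free-lunch effect, and conclude that among kernels of a fixed order with bounded variances none has the least bias. Their statement concerns one term of an expansion at a fixed density. It leaves open how small the whole bias can be over a class of densities, and whether the least bias is achieved by a kernel estimator at all.

In the Gaussian white noise model both questions were answered by Low [1995]. For a linear functional on a convex class he found the exact trade-off between maximal bias and maximal variance, and showed that affine estimators attain it. Less is known for independent observations from a density. Doss and Sethuraman [1989] and Liu and Brown [1993] gave conditions under which the variance explodes as the bias vanishes. Derumigny and Schmidt-Hieber [2023] obtained general lower bounds for the trade-off. For minimax risk, Sacks and Ylvisaker [1981] found asymptotically best kernels, while Donoho and Liu [1991], Juditsky and Nemirovski [2009] and Polyanskiy and Wu [2019] treated convex classes up to constant factors. Jaffe et al. [2026] use a related geometry to trade variance against sensitivity for unbiased estimators. We know of no earlier exact general solution of the bias–variance problem for sampling from a density.

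Our first aim is to give such a solution. By the Cramér–Rao inequality, an estimator with variance at most $v/n$ has a mean that is $\sqrt v$-Lipschitz for the distance of Rao [1945], measured inside the class. Its maximal bias is therefore at least the uniform distance from $\theta$ to the set of such Lipschitz functions. We prove that asymptotically there is no other obstruction, for bounded linear functionals on convex classes (Theorem 2) and for continuous functionals on compact classes (Theorem 4). In the convex case the error term does not depend on the dimension, smoothness or entropy of the class. For the usual convex smoothness classes on a compact domain, bounded away from zero, the result is uniform in $v$ (Theorem 3), so it covers all amounts of smoothing at once.

Our second aim is to compare the answer with what kernels can do. Low's conclusion about affine estimators does not carry over. On Sobolev classes of densities, a nonlinear estimator of $f(0)$ asymptotically removes a fixed fraction of the maximal bias of the best kernel at the same maximal variance, and we compute the largest such fraction (Theorem 5). There is also a universal limit for linear functionals on convex classes: with a fraction $t$ of the variance allowed to the best kernel, at least a fraction $1-t$ of its bias remains. This limit is sharp (Theorems 1 and 6).

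Several ingredients are borrowed. The lower bound is classical, and the inequality used for it is of the same kind as those in Derumigny and Schmidt-Hieber [2023]. The minimax and mixing arguments for kernels in Theorem 1 adapt those of Polyanskiy and Wu [2019]. The main new step is Lemma 2, which separates two convex sets by a statistic of nearly the least possible variance. It draws on tests between convex sets [Le Cam, 1986] and on the Hamilton–Jacobi duality for Hellinger-type distances [Liero, Mielke and Savaré, 2018]. Lemma 3 is a version for estimators of the extension theorem of McShane [1934].

## 2. Main results

Let $\mathcal F$ be a nonempty class of probability densities with respect to a $\sigma$-finite measure on an arbitrary space. The observations $X_1,\dots,X_n$ are i.i.d. with density $f\in\mathcal F$. The functional $\theta:\mathcal F\to R$ is assumed bounded throughout. On a convex class we call it *linear* if it preserves convex combinations. For $v>0$ put

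$$B_n(v)=\inf\Big\{\sup_{f\in\mathcal F}|E_fT-\theta(f)|\ :\ \sup_{f\in\mathcal F}\operatorname{var}_fT\le \frac vn\Big\},$$

where $T$ runs over all statistics of $X_1,\dots,X_n$.

By a *kernel estimator* we mean $n^{-1}\sum_jk(X_j)$ with an arbitrary function $k$. This includes every kernel, order and bandwidth. Its bias does not depend on $n$, and its variance is $\operatorname{var}_fk/n$. Hence the least maximal bias of kernel estimators is $B_1(v)$ at every sample size.

Denote

$$H(f,g)=2\|\sqrt f-\sqrt g\|_2,\qquad \chi(u;g)=\Big(\int u^2/g\Big)^{1/2},$$

with $0/0=0$. Let $d_\alpha(f,g)$ be the infimum of $\sum_iH(f_{i-1},f_i)$ over finite chains in $\mathcal F$ from $f$ to $g$ whose steps satisfy $H(f_{i-1},f_i)\le\alpha$. The *Fisher–Rao distance inside* $\mathcal F$ is $d=\lim_{\alpha\downarrow0}d_\alpha$. It may be infinite. Define

$$B_*(v)=\frac12\sup_{f,g\in\mathcal F}\big\{\theta(f)-\theta(g)-\sqrt v\,d(f,g)\big\}.\tag{1}$$

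This is a finite convex function of $\sqrt v$, so it is continuous for $v>0$.

**Theorem 1.** *For every class and functional, $B_1(v)\ge B_2(v)\ge\dots\ge B_*(v)$. If $\mathcal F$ is convex and $\theta$ is linear, then*

$$B_1(v)=\frac12\sup_{f_0,f_1,g\in\mathcal F}\big\{\theta(f_1)-\theta(f_0)-\sqrt v\,\chi(f_1-f_0;g)\big\}\tag{2}$$

*and*

$$B_*(tv)\ge(1-t)B_1(v),\qquad 0<t<1.\tag{3}$$

Our main result is the converse of the lower bound.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$, depending on $\varepsilon$ only, such that for every convex class, every bounded linear functional, every $n$ and every $v>0$,*

$$B_n\big((1+\varepsilon)v\big)\le(1+\varepsilon)B_*(v)+C(\varepsilon)\sqrt{v/n}.\tag{4}$$

*In particular, $B_n(v)\to B_*(v)$ as $n\to\infty$.*

Thus the least bias decreases from the kernel value (2) at $n=1$ to the Fisher–Rao value (1). Theorem 1 alone already tells us when the free-lunch effect can be uniform over a class.

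**Corollary 1.** *Let $\mathcal F$ be convex and $\theta$ linear, and fix $n$ and $v$. Then $B_n(v)=0$ if and only if $|\theta(f)-\theta(g)|\le\sqrt v\,d(f,g)$ on $\mathcal F$. In that case $B_1(v)=0$ as well.*

The last term in (4) matters when the bias is no larger than the standard deviation. The next theorem removes it under a condition on the class.

**Theorem 3.** *Suppose that $\mathcal F$ is convex, that its members are positive, and that $\{\log(f/f_0):f\in\mathcal F\}$ is relatively compact in $L_\infty$ for some $f_0\in\mathcal F$. For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,\mathcal F)$ such that*

$$B_n\big((1+\varepsilon)v\big)\le(1+\varepsilon)B_*(v)$$

*for all $n\ge n_0$, all $v>0$ and all bounded linear functionals.*

The condition holds for the densities in a Hölder ball on a cube that exceed a fixed positive constant. With enough smoothness, $\theta(f)$ may be $f(x)$, a derivative, or the differential expression $\sum_lg_l(x)f^{(l)}(x)$ that Mynbaev et al. use to test local normality.

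For fixed $v$, compactness can replace both convexity and linearity.

**Theorem 4.** *If $\mathcal F$ is compact and $\theta$ is continuous in the metric $H$, then $B_n(v)\to B_*(v)$ for every $v>0$.*

**Remark 1.** The last term in (4) cannot be dropped in general. Take Bernoulli observations with parameter $p\in[0,p_0]$, $\theta=p/p_0$ and $v=1/(4p_0)$. Since $d\ge2|\sqrt p-\sqrt{p'}|$, we have $B_*(v)\le1/8$. The Cauchy–Schwarz inequality applied to $p=0$ and $p=p_0$ gives

$$2B_n((1+\varepsilon)v)\ge1-\big[(1+\varepsilon)(v/n)\big((1-p_0)^{-n}-1\big)\big]^{1/2}.$$

The right side tends to $1-\frac12\sqrt{1+\varepsilon}$ as $np_0\to0$.

We now compare kernels with all estimators. For an integer $q\ge1$, let $\mathcal S_q$ consist of the densities on $R$ with locally absolutely continuous $f^{(q-1)}$ and $\|f^{(q)}\|_2\le1$. Let $K$ have Fourier transform $1/(1+\omega^{2q})$. This is the spline kernel of Silverman [1984]. Its order is $2q$, so the coefficient of $h^q$ in its bias is already zero. Put

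$$s_*=\sup_{f\in\mathcal S_q}f(0),\qquad R_q=\|K\|_2^2,\qquad \beta_q=\|K^{(q)}\|_2 .$$

**Theorem 5.** *Let $\mathcal F=\mathcal S_q$ and $\theta(f)=f(0)$. As $v\to\infty$,*

$$B_1(v)\sim\beta_q\,(s_*R_q/v)^{q-1/2}.$$

*As $n\to\infty$ and $v\to\infty$, at any relative speed, $B_n(v)\sim B_*(v)\sim\rho_qB_1(v)$, where*

$$\rho_q^2=\frac{2q+1}{4q}\Big(\frac{2q-1}{4q}\Big)^{(2q-1)/(2q+1)}.$$

Here $\rho_1\approx0.687$, $\rho_2\approx0.589$ and $\rho_q\to1/2$. The improved estimator uses $K$ with a bandwidth approximately proportional to a pilot estimate of $f(0)$. A density that is high at the origin has spent part of $\|f^{(q)}\|_2^2$ on being high, and less remains to create bias. The gain refers to maximal bias at a given maximal variance; we make no claim about maximal mean squared error.

**Theorem 6.** *For every $t\in(0,1)$, the factor $1-t$ in* (3) *cannot be increased, even for classes on a sample space of three points.*

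## 3. Proofs

We take $1/\varepsilon$ to be an integer, at least 16. The letter $c$ denotes absolute constants. The letter $C$ denotes constants depending only on $\varepsilon$ and on any other parameters indicated. Since $\varepsilon$ is arbitrary, it suffices to obtain factors $1+c\varepsilon$. We write $\nu=\sqrt{v/n}$, $\operatorname{sd}=\sqrt{\operatorname{var}}$ and $|Z|_p=(E_f|Z|^p)^{1/p}$ for $p=2,4$. For vectors, $|\cdot|$ is the maximum norm.

If $\mathcal F$ is convex and $f_t=(1-t)f_0+tf_1$, then

$$d(f_0,f_1)\le\int_0^1\chi(f_1-f_0;f_t)\,dt\le\pi.\tag{5}$$

The first inequality follows by differentiating $2\sqrt{f_t}$ and using Minkowski's inequality. The second follows from $\chi^2(f_1-f_0;f_t)\le1/t+1/(1-t)$.

We use the minimax theorem of Fan [1953] in the following form. If $X$ is compact and convex, $Y$ is convex, and a real function $\Psi$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_y\Psi=\sup_y\min_x\Psi$. Our sets $X$ are products of balls of $L_\infty$ with the weak* topology. In that topology $k\mapsto E_fk$ is continuous and $k\mapsto E_fk^2$ is lower semicontinuous.

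**Proof of Theorem 1.** Symmetrize an estimator based on $m$ observations and form its U-statistic on $n\ge m$ observations. The mean is unchanged, and the variance is at most $m/n$ times the original one [Hoeffding, 1948]. Thus $B_n\le B_m$.

Let $T$ have variance at most $v/n$ on $\mathcal F$, and put $\Delta=|E_fT-E_gT|$. Let $a$ be the midpoint of the two means and $F,G$ the joint densities. We have $\|\sqrt F-\sqrt G\|_2\le\sqrt n\,H(f,g)/2$, so

$$\Delta=\Big|\int(T-a)(\sqrt F+\sqrt G)(\sqrt F-\sqrt G)\Big|\le H(f,g)\,(v+n\Delta^2/4)^{1/2}.$$

If $H(f,g)\le\alpha<2/\sqrt n$, this gives $\Delta\le\sqrt v\,H(f,g)(1-n\alpha^2/4)^{-1/2}$. Summing along chains and letting $\alpha\to0$ shows that $|E_fT-E_gT|\le\sqrt v\,d(f,g)$ for all $f,g$. Hence $B_n\ge B_*$.

Denote the right side of (2) by $B'$. The Cauchy–Schwarz inequality gives $E_{f_1}k-E_{f_0}k\le\sqrt v\,\chi(f_1-f_0;g)$ whenever $\operatorname{var}_gk\le v$. Therefore $B_1\ge B'$.

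For the reverse inequality fix $t\in(0,1)$. For $|k|\le2\sqrt v/t^2$ and $\lambda\ge0$ consider

$$\Psi=\theta(f_1)-\theta(f_0)-\int(f_1-f_0)k+\int\lambda g\Big(k^2-\frac v{1-t}\Big),$$

which is affine in $(f_0,f_1,\lambda g)$. Given such a triple, put $g'=(1-t)g+t(f_0+f_1)/2$ and $a=\chi(f_1-f_0;g')$. If $a>t$, the function $k=\sqrt v(f_1-f_0)/(ag')$ obeys the bound on $|k|$ and gives $\Psi\le2B'$. If $a\le t$, then $k=0$ gives $\Psi\le2B'+t\sqrt v$.

By the minimax theorem, a single $k$ satisfies $\Psi\le2B'+t\sqrt v$ for all triples. Letting $\lambda\to\infty$ gives $E_gk^2\le v/(1-t)$ on $\mathcal F$. Taking $\lambda=0$ bounds the oscillation of $\theta(f)-E_fk$ by $2B'+t\sqrt v$. Multiply $k$ by $\sqrt{1-t}$, add a suitable constant, and let $t\to0$. This proves (2).

Finally, put $f_i'=(1-t)f_i+tg$. The segment between $f_0'$ and $f_1'$ lies above $tg$, so (5) gives

$$\sqrt{tv}\,d(f_0',f_1')\le(1-t)\sqrt v\,\chi(f_1-f_0;g).$$

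Since $\theta(f_1')-\theta(f_0')=(1-t)(\theta(f_1)-\theta(f_0))$, we obtain (3). ∎

**Proof of Corollary 1.** The Lipschitz condition says that $B_*(v)=0$, so it is necessary. If it holds, (3) gives $B_1(v/t)=0$ for all $t<1$. By (2), $B_1$ is finite and convex in $\sqrt v$, hence continuous, and $B_1(v)=0$. ∎

Theorem 2 needs three lemmas. The first shows that chains with a fixed number of steps control $d$ with almost the right constant, whatever the class.

**Lemma 1.** *Let $\mathcal F$ be convex, $m\ge2$ and $f_0,\dots,f_m\in\mathcal F$. Put $\Delta_j=\chi^2\big(f_j-f_{j-1};(f_j+f_{j-1})/2\big)$. Then*

$$d(f_0,f_m)\le(1+5m^{-1/4})\Big(m\sum_{j=1}^m\Delta_j\Big)^{1/2}.$$

**Proof.** Extend the chain by $f_0$ on the left and $f_m$ on the right. Let $l=\lceil\sqrt m\,\rceil$, $J_i=\{i-l+1,\dots,i\}$ and $g_i=l^{-1}\sum_{j\in J_i}f_j$. Then $g_0=f_0$ and $g_{m+l-1}=f_m$. Moreover,

$$g_i-g_{i-1}=\frac1l\sum_{j\in J_i}(f_j-f_{j-1}),\qquad (1-t)g_{i-1}+tg_i\ge\frac1l\sum_{j\in J_i}w_j\frac{f_j+f_{j-1}}2,$$

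where $w_{i-l+1}=1-t$, $w_i=t$, and the other $w_j$ equal 1. By the Cauchy–Schwarz inequality, the squared integrand in (5) for this segment is at most $l^{-1}\sum_{j\in J_i}\Delta_j/w_j$. Hence

$$d(g_{i-1},g_i)\le\Big(\frac1l\sum_{j\in J_i}\Delta_j\Big)^{1/2}+2\sqrt{\Delta_i/l}+2\sqrt{\Delta_{i-l+1}/l}.$$

The sum over $i$ is at most $\big(\sqrt{m+l-1}+4\sqrt{m/l}\,\big)(\sum_j\Delta_j)^{1/2}$, which proves the claim. ∎

**Lemma 2.** *Let $\mathcal A,\mathcal C$ be nonempty convex subsets of a convex class $\mathcal F$, with $d(f,g)\ge D>0$ for all $f\in\mathcal A$, $g\in\mathcal C$. If $D\sqrt n\ge C_1(\varepsilon)$, there is a statistic $U$ with $E_fU\le0$ on $\mathcal A$ and $E_fU\ge1$ on $\mathcal C$, such that for every $f\in\mathcal F$*

$$\operatorname{sd}_fU\le\frac{1+c\varepsilon}{D\sqrt n},\qquad |U-E_fU|_4\le\frac C{D\sqrt n}.$$

**Proof.** *Step 1: duality.* Put $m=\varepsilon^{-4}$ and $\delta=D/(m(1+5\varepsilon))$. By Lemma 1, every chain $f_0,\dots,f_m$ in $\mathcal F$ with $f_0\in\mathcal A$ and $f_m\in\mathcal C$ has $\sum_i\Delta_i\ge m\delta^2$. Also,

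$$\frac{\Delta_i}2=\max_{|\psi|\le2}\Big\{\int(f_i-f_{i-1})\psi-\frac14\int(f_i+f_{i-1})\psi^2\Big\},$$

with maximizer $2(f_i-f_{i-1})/(f_i+f_{i-1})$. These chains form a convex set. The minimax theorem therefore supplies functions $\psi_1,\dots,\psi_m$, bounded by 2, such that every such chain satisfies

$$\sum_{i=1}^m\big\{E_{f_i}\psi_i-E_{f_{i-1}}\psi_i-W_i(f_i)-W_i(f_{i-1})\big\}\ge0,\qquad W_i(f)=\frac{E_f\psi_i^2+\delta^2}4 .$$

Collect the terms containing $f_i$, and let $a_i$ be their infimum over the permitted $f_i$, for $i=0,\dots,m$. The members of a chain vary independently, so $\sum_ia_i\ge0$. Set $L_i(f)=E_f\psi_i+a_0+\dots+a_{i-1}$. Then

$$L_1+W_1\le0\ \text{ on }\mathcal A,\qquad L_i-W_i\ge L_{i+1}+W_{i+1}\ \text{ on }\mathcal F,\qquad L_m-W_m\ge0\ \text{ on }\mathcal C.\tag{6}$$

Thus, for each $f\in\mathcal F$, the intervals $I_i=[L_i-W_i,L_i+W_i]$ are arranged in decreasing order and have disjoint interiors. Each has length at least $\delta^2/2$. Our statistic is a smoothed count of the intervals to the right of zero.

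*Step 2: the statistic.* Put $\kappa=\delta^2\varepsilon^{-3}$, $N_i=\kappa+\varepsilon W_i$ and $x_i=L_i/N_i$. Choose a smooth nondecreasing $\Phi$, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$, with $\Phi'\le(1+\varepsilon)/2$. Obtain $\hat L_i,\hat N_i$ by replacing $E_f$ with the sample mean, and let

$$S=\sum_{i=1}^m\Phi(\hat L_i/\hat N_i),\qquad s(f)=\sum_{i=1}^m\Phi(x_i).$$

On $\mathcal A$, (6) gives $L_i\le-W_i-(i-1)\delta^2/2$, so $x_i\le-1$ for $i>2\varepsilon^{-3}$. Hence $s\le2\varepsilon m$ on $\mathcal A$. In the same way, $s\ge(1-2\varepsilon)m$ on $\mathcal C$.

*Step 3: linearization.* Fix $f\in\mathcal F$. Write $\sigma_i^2=E_f\psi_i^2$ and $r=1/(\delta\sqrt n)$. By choosing $C_1(\varepsilon)$ large we can make $r$ as small as we wish. The arithmetic–geometric mean inequality gives

$$\sigma_i\le2W_i/\delta,\qquad N_i\ge\kappa+\varepsilon\sigma_i^2/4\ge\sigma_i\delta/\varepsilon.\tag{7}$$

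Let $z_i=(\hat L_i-L_i)/N_i$ and $z_i'=(\hat N_i-N_i)/N_i$. Since $|\psi_i|\le2$, the formula for the fourth moment of a sample mean and (7) give

$$|z_i|_4+|z_i'|_4\le c\,(\sigma_i/\sqrt n+1/n)/N_i\le cr .$$

For all real $x,z$ and $z'>-1$, with $u=|z|+|z'|$,

$$\Big|\Phi\Big(\frac{x+z}{1+z'}\Big)-\Phi(x)-\Phi'(x)(z-xz')\Big|\le C\min(u,u^2).$$

Indeed, when $u\le1/4$, the left side vanishes for $|x|\ge2$ and Taylor's formula applies for $|x|<2$. When $u>1/4$, it is at most $1+u$. Consequently,

$$S-s(f)=Z+Q,\qquad Z=\sum_i\Phi'(x_i)(z_i-x_iz_i'),$$

where $E_fZ=0$, $|Q|_2\le Cr^2$ and $|Z|_4+|Q|_4\le Cr$.

*Step 4: the variance.* The variable $Z$ is the centered sample mean of

$$\sum_i\Phi'(x_i)\,\frac{\psi_i-\varepsilon x_i\psi_i^2/4}{N_i}.$$

Only indices with $|x_i|<1$ contribute, and $\psi_i^2\le2|\psi_i|$. Therefore

$$|Z|_2\le\frac{(1+\varepsilon)^2}{2\sqrt n}\sum_{|x_i|<1}\frac{\sigma_i}{N_i}.$$

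If $|x_i|<1$, then $I_i$ meets $(-\kappa,\kappa)$. Because their interiors are disjoint, all but at most two of these intervals lie in $[-\kappa,\kappa]$. For those inside, $\sum2W_i\le2\kappa$, so by the first part of (7) they contribute at most $2/\delta$ to the sum. By the second part, each remaining interval contributes at most $\varepsilon/\delta$. Hence $|Z|_2\le(1+\varepsilon)^3r$.

For small $r$ we now have $\operatorname{sd}_fS\le(1+c\varepsilon)r$ and $|E_fS-s(f)|\le\varepsilon m$. Since $r/m=(1+5\varepsilon)/(D\sqrt n)$, the statistic $U=(S/m-3\varepsilon)/(1-6\varepsilon)$ has the required properties. ∎

**Lemma 3.** *Let $\mathcal A_i,\mathcal C_j$, $1\le i,j\le N$, be convex subsets of a convex class $\mathcal F$. Let $s_i,t_j$ be numbers in a compact interval $J$ such that*

$$t_j-s_i\le\sqrt v\,d(f,g)\quad\text{whenever } f\in\mathcal A_i,\ g\in\mathcal C_j .$$

*With $a=C(\varepsilon,N)\nu$, there is a statistic $T$ such that $E_fT\le s_i+a$ on $\mathcal A_i$ and $E_fT\ge t_j-a$ on $\mathcal C_j$. On all of $\mathcal F$ it satisfies $\operatorname{sd}_fT\le(1+c\varepsilon)\nu$ and $\operatorname{dist}(E_fT,J)\le a$.*

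**Proof.** Add $(\mathcal F,\max J)$ to the first list and $(\mathcal F,\min J)$ to the second. The hypothesis is preserved, and the assertion about $J$ becomes a special case of the other bounds on the mean.

If $\mathcal A_i$ is empty, put $T_{ij}=t_j$. Otherwise, if $\mathcal C_j$ is empty or $t_j-s_i\le C_1\nu$, put $T_{ij}=s_i$. In the remaining case put $T_{ij}=s_i+(t_j-s_i)U$, with $U$ from Lemma 2 for $D=(t_j-s_i)/\sqrt v$. The means $m_{ij}=E_fT_{ij}$ satisfy $m_{ij}\le s_i$ on $\mathcal A_i$ and $m_{ij}\ge t_j-C_1\nu$ on $\mathcal C_j$. On all of $\mathcal F$,

$$|T_{ij}-m_{ij}|_2\le(1+c\varepsilon)\nu,\qquad |T_{ij}-m_{ij}|_4\le C\nu .$$

Let $F(x)=\min_i\max_jx_{ij}$. Then $F(m)\le s_i$ on $\mathcal A_i$ and $F(m)\ge t_j-C_1\nu$ on $\mathcal C_j$. The function $F$ is 1-Lipschitz in the maximum norm. Convolve it with a fixed smooth probability density rescaled to have support in $\{|x|\le\lambda\}$. The result $F_\lambda$ satisfies $|F_\lambda-F|\le\lambda$ and $\sum_{ij}|\partial_{ij}F_\lambda|\le1$, and its second derivatives are at most $C(N)/\lambda$ in absolute value.

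For $T=F_\lambda((T_{ij}))$, Taylor's formula and Minkowski's inequality give

$$|T-F_\lambda(m)|_2\le(1+c\varepsilon)\nu+C(\varepsilon,N)\nu^2/\lambda .$$

Choose $\lambda=C(\varepsilon,N)\nu/\varepsilon$. The bounds on the variance and the means follow. ∎

All remaining upper bounds join local estimators in the same way. Let $Y\in R^r$ be computed from the first $n_1=\lceil\varepsilon n\rceil$ observations. Let the statistics $T_z$, $z\in Z^r$, be computed from the other $n_2=n-n_1$. The functions $\Lambda_z(y)=\prod_i(1-|y_i-z_i|)_+$ sum to one. Put

$$T=\sum_z\Lambda_z(Y)T_z,\qquad G(y)=\sum_z\Lambda_z(y)E_fT_z .$$

Conditioning on $Y$ gives

$$E_fT=E_fG(Y),\qquad \operatorname{var}_fT\le E_f\Big(\sum_z\Lambda_z(Y)\operatorname{sd}_fT_z\Big)^2+\operatorname{var}_fG(Y).\tag{8}$$

**Proof of Theorem 2.** By (5), some constant estimator has maximal bias at most $B_*(v)+\pi\sqrt v/2$. This proves (4) for $n<5/\varepsilon$. Assume now that $n\ge5/\varepsilon$, so that $n_1\ge5$ and $n_2\ge(1-2\varepsilon)n$. Put

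$$b=B_*(v)+C_2\nu,\qquad \ell=b/\varepsilon,$$

where $C_2=C_2(\varepsilon)$ is sufficiently large.

For an integer $z$, consider the levels in $z\ell+\varepsilon bZ$ within distance $5\ell$ of $z\ell$. Their number depends only on $\varepsilon$. Attach to levels $s,t$ the convex sets

$$\mathcal A_s=\{\theta\le s-b\},\qquad \mathcal C_t=\{\theta\ge t+b\}.$$

The hypothesis of Lemma 3 holds by (1). Apply the lemma to $n_2$ observations, with $C_2$ so large that $a\le\varepsilon b$. It gives $T_z$ with $\operatorname{sd}_fT_z\le(1+c\varepsilon)\nu$ and $|E_fT_z-z\ell|\le6\ell$ on $\mathcal F$. Using the nearest levels above $\theta(f)+b$ and below $\theta(f)-b$, we also get

$$|E_fT_z-\theta(f)|\le(1+2\varepsilon)b\quad\text{if }|\theta(f)-z\ell|\le3\ell.\tag{9}$$

Next we construct the pilot $Y$. By (3), $B_1(2v)\le2b$, so there is a $k$ with maximal bias at most $3b$ and variance at most $2v$. Let $\ell Y$ be the median of the means of $k$ over five disjoint blocks of $\lfloor n_1/5\rfloor$ observations, and put $\ell y=E_fk$. The median can deviate by more than $u$ only if three block means do. Chebyshev's inequality gives

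$$P_f(\ell|Y-y|>u)\le c\,\big(\nu^2/(\varepsilon u^2)\big)^3,\qquad\text{so}\qquad |Y-y|_4\le c\nu/(\ell\sqrt\varepsilon).$$

The function $G$ is piecewise linear, with slopes at most $13\ell$ in absolute value. If $|z-y|<2$, then $|\theta(f)-z\ell|\le2\ell+3b\le3\ell$, and (9) applies. Hence $|G(y)-\theta(f)|\le(1+2\varepsilon)b$, and on $[y-1,y+1]$ the slopes are at most $4b$ in absolute value. It follows that

$$|G(Y)-G(y)|\le4b|Y-y|+13\ell|Y-y|^2,$$

and therefore

$$|G(Y)-G(y)|_2\le c\sqrt\varepsilon\,\nu+c\nu^2/b\le c\sqrt\varepsilon\,\nu.$$

By (8), $T$ has variance at most $(1+c\varepsilon)v/n$ and absolute bias at most $(1+c\varepsilon)b$. This proves (4). The limit follows from Theorem 1 and the continuity of $B_*$. ∎

The next lemma shows that a nonlinear estimator needs to do no worse than the best kernels for small pieces of the class. We write $B_1(v;\mathcal G)$ for $B_1(v)$ computed on a subclass $\mathcal G$.

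**Lemma 4.** *Let $\mathcal F$ be convex and $\theta$ linear. Let $\varphi$ be a function of one observation with values in $[-M,M]^r$, and put $\mathcal F_z=\{f\in\mathcal F:|E_f\varphi-z|\le3\}$ for $z\in Z^r$. Suppose that $B_1(v;\mathcal F_z)<b$ for every nonempty $\mathcal F_z$. Then*

$$B_n\big((1+3\varepsilon)v+Cb^2\big)\le(1+\varepsilon)b\quad\text{for }n\ge n_0,$$

*where $C$ and $n_0$ depend only on $\varepsilon$, $r$ and $M$.*

**Proof.** Call $z$ central if some $f_z\in\mathcal F$ has $|E_{f_z}\varphi-z|\le2$. For central $z$, choose $k_z$ with absolute bias at most $b$ and variance at most $v$ on $\mathcal F_z$. For the other $z$, use the kernel of any central index.

Let $\tau=1/(1+2M)$. For central $z$ and any $f\in\mathcal F$, the density $(1-\tau)f_z+\tau f$ lies in $\mathcal F_z$. The bias of $k_z$ is affine in the density, and its variance is concave. Hence, on all of $\mathcal F$, every $k_z$ has absolute bias at most $2b/\tau$ and variance at most $v/\tau$.

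In (8), let $Y$ and $T_z$ be the sample means of $\varphi$ and $k_z$, and put $y=E_f\varphi$. Then $E_f|Y-y|^2\le C/n$. If $|Y-y|\le1$, every $z$ with $\Lambda_z(Y)>0$ is central and $f\in\mathcal F_z$. The opposite event has probability at most $C/n$. Thus the absolute bias of $T$ is at most $(1+C/n)b$, and the first variance term in (8) is at most $(1+C/n)v/n_2$. Finally, $G$ is $Cb$-Lipschitz, so $\operatorname{var}_fG(Y)\le Cb^2/n$. ∎

We also need an observation about compactness. Suppose that a set of densities is compact in a metric whose convergence implies convergence in $L_1$. For each $\alpha>0$ there is a bounded vector function $\varphi$ such that

$$|E_f\varphi-E_g\varphi|\le6\ \text{ implies that $f$ and $g$ are within distance }\alpha.\tag{10}$$

Indeed, the pairs at distance at least $\alpha$ form a compact set. It is covered by the open sets $\{|E_f\psi-E_g\psi|>6\}$ with $\psi$ bounded, and a finite subcover gives the components of $\varphi$.

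**Proof of Theorem 3.** Apply (10) to the closure of $\mathcal F$ in the metric $\|\log(f/g)\|_\infty$, with $\alpha=\varepsilon$. If $f_0,f_1,g\in\mathcal F_z$, then $f_t\ge e^{-\varepsilon}g$, so $d(f_0,f_1)\le e^{\varepsilon/2}\chi(f_1-f_0;g)$ by (5). Formula (2) gives

$$B_1(e^\varepsilon v;\mathcal F_z)\le B_*(v).$$

Let $C$ be the constant in Lemma 4. If $CB_*(v)^2<\varepsilon v$, use that lemma with $b\downarrow B_*(v)$. Otherwise $\sqrt{v/n}\le B_*(v)\sqrt{C/(\varepsilon n)}$, and we use (4). In both cases $B_n((1+c\varepsilon)v)\le(1+c\varepsilon)B_*(v)$ once $n$ exceeds a number depending only on $\varepsilon$ and $\mathcal F$. ∎

**Proof of Theorem 4.** Define $B^\alpha$ by (1) with $d_\alpha$ in place of $d$. We first show that $B^\alpha\downarrow B_*(v)$. Take nearly maximizing pairs $(f_\alpha,g_\alpha)$, and a sequence $\alpha\to0$ along which they converge to $(f,g)$. For fixed $\alpha_0$ and small $\alpha$,

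$$d_{\alpha_0}(f,g)\le H(f,f_\alpha)+d_\alpha(f_\alpha,g_\alpha)+H(g_\alpha,g).$$

Hence $2\lim B^\alpha\le\theta(f)-\theta(g)-\sqrt v\,d_{\alpha_0}(f,g)$, and we let $\alpha_0\to0$.

Fix $\alpha$ with $B^\alpha\le B_*(v)+\varepsilon$, and put

$$\mu(f)=B^\alpha+\inf_{g\in\mathcal F}\{\theta(g)+\sqrt v\,d_\alpha(f,g)\}.$$

Then $|\mu-\theta|\le B^\alpha$, and $|\mu(f)-\mu(g)|\le\sqrt v\,H(f,g)$ whenever $H(f,g)\le\alpha$. Choose $\varphi$ by (10) and define $\mathcal F_z$ as in Lemma 4. The last inequality then holds throughout each $\mathcal F_z$.

For $0<\eta<1$, take a finite $\eta$-net $\{f_i\}$ of a nonempty $\mathcal F_z$. Apply Lemma 3 in the convex class of *all* densities, with

$$\mathcal A_i=\mathcal C_i=\{g:H(g,f_i)\le\eta\},\qquad s_i=\mu(f_i)+\eta\sqrt v,\qquad t_i=\mu(f_i)-\eta\sqrt v .$$

Hellinger balls are convex and $d\ge H$, so the hypothesis holds. For large $n$ we obtain statistics $T_z$ with uniformly bounded means and $\operatorname{sd}_fT_z\le(1+c\varepsilon)\nu$ everywhere, and with $|E_fT_z-\mu(f)|\le3\eta\sqrt v$ on $\mathcal F_z$. For empty $\mathcal F_z$ put $T_z=0$.

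Use (8) with $Y$ the sample mean of $\varphi$ and $y=E_f\varphi$. We have $|G(y)-\mu(f)|\le3\eta\sqrt v$. On the event $|Y-y|\le1$,

$$|G(Y)-G(y)|\le C\eta\sqrt v\,|Y-y|,$$

with $C$ depending on $\varphi$ but not on $\eta$. The opposite event has exponentially small probability, uniformly in $f$, and $G$ is bounded. Thus $n|G(Y)-G(y)|_2^2\le C\eta^2v+o(1)$. For small $\eta$ this gives

$$\limsup_{n\to\infty}B_n((1+c\varepsilon)v)\le B_*(v)+2\varepsilon.$$

Theorem 1 and the continuity of $B_*$ finish the proof. ∎

**Proof of Theorem 5.** For $f\in\mathcal S_q$, the Fourier transform of $f$ is bounded by 1 and that of $f^{(q)}$ is bounded in $L_2$. Hence $\mathcal S_q$ is bounded in the Sobolev space $W_2^q(R)$, and so is uniformly bounded and equicontinuous. Rescaling in both coordinates shows that every nonnegative $f\in W_2^q(R)$ with $\int f\le1$ satisfies

$$\|f^{(q)}\|_2^2\ge(f(0)/s_*)^{2q+1}.\tag{11}$$

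Dilations of nearly extremal densities come arbitrarily close to equality for any prescribed $f(0)>0$. Plancherel's identity and differentiation give, respectively,

$$K(0)=R_q+\beta_q^2,\qquad \rho_q=\max_{0\le x\le1}x^{q-1/2}(1-x^{2q+1})^{1/2}.$$

*Upper bounds.* Let $K_h(x)=K(x/h)/h$ and $\phi_h(x)=h^{-1/2}K^{(q)}(x/h)$. By Plancherel's identity and equicontinuity,

$$f(0)-E_fK_h=h^{q-1/2}\int f^{(q)}\phi_h,\qquad E_fK_h^2=\frac{R_qf(0)+o(1)}h,\tag{12}$$

uniformly on $\mathcal S_q$ as $h\to0$. Here $\|\phi_h\|_2=\beta_q$. Since $f\le s_*$ everywhere, the choice $h=s_*R_q/v$ gives $B_1(v)\le\beta_q(s_*R_q/v)^{q-1/2}$.

We claim that, uniformly on $\mathcal S_q$,

$$\Big|\int f^{(q)}\phi_h\Big|\le\beta_q\big(1-(f(0)/s_*)^{2q+1}\big)^{1/2}+o(1).\tag{13}$$

Take any $f_j\in\mathcal S_q$ and $h_j\to0$. Along a subsequence, $f_j\to f$ weakly in $W_2^q$ and locally uniformly, with $f\ge0$ and $\int f\le1$. Then

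$$\limsup_j\|f_j^{(q)}-f^{(q)}\|_2^2\le1-\|f^{(q)}\|_2^2.$$

Also $\int f^{(q)}\phi_{h_j}\to0$, because $\phi_h\to0$ weakly in $L_2$. The Cauchy–Schwarz inequality and (11) now prove (13).

Given $N$, choose $h_0$ so that $|E_fK_{h_0}-f(0)|\le1/N$ on $\mathcal S_q$, and take $\varphi=NK_{h_0}$ in Lemma 4. On a nonempty $\mathcal F_z$ we have $s-9/N\le f(0)\le s-1/N$, where $s=(z+5)/N>0$. On this piece use $K_h$ with $h=sR_q/v$. By (12), its variance is at most $v$ for large $v$. There are finitely many pieces, so (12) and (13) give

$$\max_zB_1(v;\mathcal F_z)\le\big(\rho_q+e_N+o(1)\big)\,\beta_q(s_*R_q/v)^{q-1/2},$$

where $e_N\to0$ as $N\to\infty$. The constants in Lemma 4 do not depend on $v$, and its term $Cb^2$ is negligible as $v\to\infty$. Let $n,v\to\infty$, then $N\to\infty$ and $\varepsilon\to0$. This proves the upper bound for $B_n$.

*Lower bounds.* Fix $x\in(0,1)$ and $s=xs_*$. Choose $f\in\mathcal S_q$ with $f(0)=s$ and with $e=\|f^{(q)}\|_2^2<1$ close to $x^{2q+1}$. Let $0<a<\sqrt{1-e}$, and let $w$ be a smooth compactly supported function close to $K$ in $W_2^q$. Put

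$$\gamma(y)=\frac{a\,h^{q-1/2}w(y/h)}{\|w^{(q)}\|_2},\qquad u=\gamma-f\int\gamma .$$

For small $h$, the functions $f\pm u$ are densities. They belong to $\mathcal S_q$ because $\|(f\pm u)^{(q)}\|_2^2\to e+a^2<1$. Since $\int\gamma=o(\|\gamma\|_2)$, we have, uniformly in $|\tau|\le1$,

$$\chi(u;f+\tau u)=(1+o(1))\|\gamma\|_2/\sqrt s .$$

Take $h=sR_q/v$. Then (1) and (5) give

$$B_*(v)\ge a\,h^{q-1/2}\left\{\frac{w(0)-\sqrt{R_q}\,\|w\|_2}{\|w^{(q)}\|_2}+o(1)\right\}.\tag{14}$$

As $w\to K$, the fraction tends to $(K(0)-R_q)/\beta_q=\beta_q$. Let $a$ approach $(1-x^{2q+1})^{1/2}$ and maximize over $x$. This proves the lower bound for $B_*$, and hence for $B_n$.

For kernels, use the same pair $f\pm u$ with $x$ small, so that $a$ can be close to 1. In (2) take $g=(1-\eta)f^*+\eta f$, where $\eta>0$ is small and $f^*\in\mathcal S_q$ has $f^*(0)$ close to $s_*$. Then $\chi(u;g)=(1+o(1))\|\gamma\|_2/\sqrt{g(0)}$. With $h=g(0)R_q/v$, the right side of (14) is therefore a lower bound for $B_1(v)$. Letting $w\to K$, $a\to1$ and $g(0)\to s_*$ completes the proof. ∎

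**Proof of Theorem 6.** Fix $t$ and define $w$ by $\sqrt w=2t/(1+t)$. On $\{-1,0,1\}$, let $f_\pm$ put mass $\eta$ at $\pm1$ and mass $1-\eta$ at 0. Let $g$ be uniform on $\{-1,1\}$. Take $\mathcal F$ to be the convex hull of these three densities, and set

$$\theta(f)=E_fX/\eta,\qquad v=w/\eta^2 .$$

Since $\chi(f_+-f_-;g)=2\eta$, formula (2) gives $B_1(v)\ge1-\sqrt w$.

Write $p=E_f|X|$. On $\mathcal F$ we have $|\theta|\le(1-p)/(1-\eta)$. Put $\tau=t/(1+4\varepsilon)$ and

$$M(\tau)=\max_{0<p\le1}(1-p)\big(1-\sqrt{\tau w/p}\,\big)_+ .$$

Use $\varphi(x)=N|x|$ in Lemma 4, and let $p_z$ be the largest value of $p$ on a nonempty $\mathcal F_z$. On this piece the kernel $k(x)=\min(1,\sqrt{\tau w/p_z})\,x/\eta$ has variance at most $\tau v$ and absolute bias less than

$$b=(M(\tau)+7/N)/(1-\eta).$$

The constant in Lemma 4 does not depend on $\eta$, so $(1+3\varepsilon)\tau v+Cb^2\le tv$ for small $\eta$. For large $n$ it follows that $B_*(tv)\le B_n(tv)\le(1+\varepsilon)b$. Let $\eta\to0$, then $N\to\infty$ and $\varepsilon\to0$. We obtain $\limsup_{\eta\to0}B_*(tv)\le M(t)$.

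The function $(1-p)(1-\sqrt{tw/p})$ is log-concave on $(tw,1)$. By the choice of $w$, its derivative vanishes at $p=t$. Hence $M(t)=(1-t)(1-\sqrt w)$. Together with (3), this shows that $B_*(tv)/B_1(v)\to1-t$ as $\eta\to0$. ∎

## References

Derumigny, A. and Schmidt-Hieber, J. (2023) "On lower bounds for the bias-variance trade-off," *Annals of Statistics*, 51, 1510–1533.

Donoho, D. L. and Liu, R. C. (1991) "Geometrizing rates of convergence, II and III," *Annals of Statistics*, 19, 633–667 and 668–701.

Doss, H. and Sethuraman, J. (1989) "The price of bias reduction when there is no unbiased estimate," *Annals of Statistics*, 17, 440–442.

Fan, K. (1953) "Minimax theorems," *Proceedings of the National Academy of Sciences of the USA*, 39, 42–47.

Hoeffding, W. (1948) "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 19, 293–325.

Jaffe, A. Q., Yang, C., García Trillos, N. and Sen, B. (2026) "Optimal tradeoffs between variance and sensitivity, via Hellinger-Kantorovich geometry," arXiv:2610.35858.

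Juditsky, A. and Nemirovski, A. (2009) "Nonparametric estimation by convex programming," *Annals of Statistics*, 37, 2278–2300.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

Liero, M., Mielke, A. and Savaré, G. (2018) "Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures," *Inventiones Mathematicae*, 211, 969–1117.

Liu, R. C. and Brown, L. D. (1993) "Nonexistence of informative unbiased estimators in singular problems," *Annals of Statistics*, 21, 1–13.

Low, M. G. (1995) "Bias-variance tradeoffs in functional estimation problems," *Annals of Statistics*, 23, 824–835.

McShane, E. J. (1934) "Extension of range of functions," *Bulletin of the American Mathematical Society*, 40, 837–842.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (n.d.) "Is there a best kernel density estimator?" Manuscript.

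Polyanskiy, Y. and Wu, Y. (2019) "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Rao, C. R. (1945) "Information and the accuracy attainable in the estimation of statistical parameters," *Bulletin of the Calcutta Mathematical Society*, 37, 81–91.

Sacks, J. and Ylvisaker, D. (1981) "Asymptotically optimum kernels for density estimation at a point," *Annals of Statistics*, 9, 334–346.

Silverman, B. W. (1984) "Spline smoothing: the equivalent variable kernel method," *Annals of Statistics*, 12, 898–916.
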